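# Spectral Equivalents of Deep Kernel Matrices: Sharp Depth and Width Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional Gaussian mixture data, the conjugate kernel (CK) matrix of a random network is close in spectral norm to a linear kernel plus a low-rank term and a multiple of the identity. Gu et al. proved this at fixed depth and infinite width, and based a compression method on it. We determine the depths $L$ and widths $d$ at which it holds for the CK matrices of a single network with Gaussian weights. With $n\asymp p$ samples in dimension $p$, the admissible depth is exponential in $d$, of order $\sqrt{p/\log p}$, or of order $\log p$, according to one scalar attached to the activation. For centered ReLU and identity covariances, the critical depth is $2(\pi-1)\sqrt{p/\log p}$, and below it $d\gg nL$ is necessary and sufficient. The upper bounds cover discontinuous activations and concentrated non-Gaussian mixtures, the latter as conjectured by Gu et al. At infinite width we also treat the neural tangent kernel, and give a refined CK equivalent that is valid at every depth.

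## 1 Introduction

Large neural networks are expensive to store and evaluate, so it is useful to know when a cheaper network can replace a given one. For wide networks, a natural test is to compare their conjugate kernel (CK) and neural tangent kernel (NTK) matrices on the data. Gu et al. [1] made this comparison explicit for Gaussian mixtures. Their main theorem replaces the CK matrix of each layer, up to a vanishing error in spectral norm, by a matrix that involves the activations only through a few scalars.

That theorem fixes the depth and gives no rate, and its proof uses the infinite-width kernel recursion. It therefore does not say how deep or how narrow an actual network may be.

In this paper we answer that question. The answer is governed by the squared norms of the hidden representations. At the input they fluctuate on the scale $p^{-1/2}$. Each layer multiplies these fluctuations by a factor $\rho$, bends them through a quadratic term, and adds noise of size $d^{-1/2}$. They also enter the kernel through a rank-one term, so small changes in the individual norms can have a large spectral effect.

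### 1.1 Our contributions

1. Theorem 1 bounds the error of the equivalent of [1] simultaneously over all layers, at growing depth and at finite or infinite width. It requires neither Gaussian data nor continuous activations.
2. Theorem 2 gives matching necessary conditions on depth and width, under explicit non-degeneracy conditions, in the regimes $|\rho|<1$, $\rho=1$ and $|\rho|>1$.
3. At infinite width, Theorem 3 extends the upper bound to the NTK. Theorem 4 gives a CK equivalent whose normalized error is bounded independently of the depth and of the activations, which need not be centered.

### 1.2 Related work

**Kernel matrices in high dimension.** Linearization in spectral norm goes back to El Karoui [2]. It was developed for mixtures in [3], for concentrated data in [4], and for one-layer random features in [5], which [1] extends to fixed depth. Polynomial sample sizes are treated in [6, 7]. Our Lemma 1(c) is in the spirit of the matrix concentration approach of [7].

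**Networks of finite width.** Fan and Wang [8] find limiting spectra at fixed depth and width proportional to $n$. For one hidden layer, Wang and Zhu [9] prove concentration when $d\gg n$, and Cranston et al. [10] describe the outliers on XOR mixtures. Zou and Vershynin [11] show that bounded coordinatewise functions of a well-conditioned Gaussian vector are sub-Gaussian. We obtain the version we need from an inequality of Chen, Dafnis and Paouris [12].

**Networks of large depth.** The variance map was studied by Poole et al. [13], and the Hermite description of deep kernels by Daniely et al. [14]. For a fixed number of inputs, finite-width effects are controlled by $L/d$ [15]. The closest works on Gram matrices at large depth are [16, 17]. Agarwal et al. [16] show that centered activations drive the infinite-width CK to the identity for unit-norm inputs, and they treat other norms for particular activations. Joudaki et al. [17] obtain depth-independent concentration for batch-normalized networks under a mixing assumption. To our knowledge, the thresholds in Theorem 2 are new.

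### 1.3 Notations and organization of the paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\operatorname{od}M$ for $M$ with its diagonal set to zero. Scalar functions act entrywise on vectors. Further, $\xi\sim\mathcal N(0,1)$, $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$, and
$$\eta=\sqrt{(\log p)/p}.$$
Limits are taken as $p\to\infty$, and inequalities are meant for large $p$. Positive constants $c,C$ may change from line to line and do not depend on $n,p,L,d$.

Section 2 sets up the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

The data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ fall into a fixed number of classes, of sizes $n_a$. For $i$ in class $a$,
$$x_i=(\mu_a+z_i)/\sqrt p,$$
where the $z_i$ are independent and centered, with covariance $C_a$.

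**Assumption 1 (Concentrated mixtures).**
(i) The ratio $p/n$ has a limit in $(0,\infty)$, $\|\mu_a\|+\|C_a\|=O(1)$, and $\operatorname{tr}C_a=p+O(\sqrt p)$.
(ii) For all symmetric $M$ and all $t>0$,
$$\mathbb P\big(|z_i^\top Mz_i-\operatorname{tr}MC_a|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

Condition (ii) is the Hanson–Wright inequality. It holds for Gaussian vectors, and for every centered vector whose convex 1-Lipschitz functions have dimension-free sub-Gaussian concentration [18].

Let the $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, with $d_0=p$, have independent $\mathcal N(0,1)$ entries, independent of $X$. Put
$$\Sigma_0=X,\qquad \Sigma_\ell=\sigma_\ell(W_\ell\Sigma_{\ell-1})/\sqrt{d_\ell},\qquad K_\ell=\Sigma_\ell^\top\Sigma_\ell,\qquad G=K_0,$$
and $d=\min_{1\le\ell\le L}d_\ell$. Given the previous layers, $K_\ell$ is an average of $d_\ell$ independent matrices with mean $\Psi_\ell(K_{\ell-1})$, where
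$$\Psi_\ell(K)=\mathbb E_{u\sim\mathcal N(0,K)}[\sigma_\ell(u)\sigma_\ell(u)^\top].$$
By $d=\infty$ we mean the recursion $K_\ell=\Psi_\ell(K_{\ell-1})$. This is the matrix analyzed in the proof of [1, Theorem 1].

**Assumption 2 (On activations).** Each $\sigma_\ell$ is measurable, with $\mathbb E\sigma_\ell(\xi)=0$ and $\mathbb E\sigma_\ell^2(\xi)=1$. There are constants $B$ and $\lambda\in[1/2,1)$ such that
$$\mathbb E\sigma_\ell^2(\sqrt2\,\xi)\le B,\qquad \mathbb E[\xi\sigma_\ell(\xi)]^2\le\lambda.$$
If $d<\infty$, then also $|\sigma_\ell(t)|\le B(1+|t|)$.

The centering is that of [1]. The unit normalizations in both assumptions are obtained, in the notation of [1], by replacing $X$ with $X/\tau_0$ and $\sigma_\ell(t)$ with $\sigma_\ell(\tau_{\ell-1}t)/\tau_\ell$. The condition $\lambda<1$ says that the activations are uniformly nonlinear. It is used only to control sums and products over layers, so it can be dropped from Theorems 1 and 3 when $L$ is bounded.

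To an activation $\sigma$ we attach the numbers
$$b_k=\mathbb E[\sigma(\xi)\mathrm{He}_k(\xi)],\qquad \rho=\tfrac12\mathbb E[\sigma^2(\xi)\mathrm{He}_2(\xi)],\qquad \omega=\tfrac18\mathbb E[\sigma^2(\xi)\mathrm{He}_4(\xi)].$$
Thus $\rho$ and $2\omega$ are the first two derivatives at $q=1$ of the variance map $q\mapsto\mathbb E\sigma^2(\sqrt q\,\xi)$.

Let $J$ be the class indicator matrix, $T_{ab}=\operatorname{tr}(C_aC_b)/p$, and $\phi_i=\|z_i\|^2/p-1$. The equivalent of [1, Theorem 1] can be written as
$$\tilde K_\ell=\alpha_{\ell,1}G+\alpha_{\ell,2}\phi\phi^\top+\alpha_{\ell,3}JTJ^\top/p+(1-\alpha_{\ell,1})I.\tag{1}$$
Here $(\alpha_{0,1},\dots,\alpha_{0,4})=(1,0,0,1)$ and, with $b_k,\rho$ those of $\sigma_{\ell+1}$,
$$\begin{aligned}\alpha_{\ell+1,1}&=b_1^2\alpha_{\ell,1},&\alpha_{\ell+1,2}&=b_1^2\alpha_{\ell,2}+\tfrac14b_2^2\alpha_{\ell,4}^2,\\ \alpha_{\ell+1,3}&=b_1^2\alpha_{\ell,3}+\tfrac12b_2^2\alpha_{\ell,1}^2,&\alpha_{\ell+1,4}&=\rho\,\alpha_{\ell,4}.\end{aligned}\tag{2}$$
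We study the largest error over the layers,
$$\mathcal E_L=\max_{\ell\le L}\|K_\ell-\tilde K_\ell\|,$$
where $L\ge1$ and $d$ may depend on $p$.

## 3 Main results

Fix a constant $\bar\rho\ge1/2$ such that $|\rho(\sigma_\ell)|\le\bar\rho$ for all $\ell$. Set
$$A_L=\max(1,\bar\rho^L),\qquad S_L=\sum_{j=0}^L\bar\rho^{j},\qquad Q_L=\sum_{j=0}^L\bar\rho^{2j},$$
$$\Delta_L=A_L^2\Big(\eta+\frac{S_L}{\sqrt p}\Big),\qquad \nu_L=A_L\sqrt{\frac{Q_L(n+\log L)}{d}}.$$
Below, $\Omega$ is the event of Lemma 1. It depends only on the data, and $\mathbb P(\Omega)\ge1-Cp^{-2}$.

**Theorem 1 (CK equivalent at growing depth and finite width).** *Let Assumptions 1 and 2 hold, and suppose that $\eta S_L+\Delta_L+\nu_L\to0$. Then*
$$\mathcal E_L=O_{\mathbb P}(\Delta_L+\nu_L).$$
*If $d=\infty$, then $\mathcal E_L\le C\Delta_L$ on $\Omega$.*

In the range of the theorem, the two terms have the following orders.

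| | $\Delta_L$ | $\nu_L$ |
|---|---|---|
| $\bar\rho<1$ | $\eta$ | $\sqrt{(n+\log L)/d}$ |
| $\bar\rho=1$ | $\eta+L/\sqrt p$ | $\sqrt{nL/d}$ |
| $\bar\rho>1$ | $\bar\rho^{2L}\eta+\bar\rho^{3L}/\sqrt p$ | $\bar\rho^{2L}\sqrt{n/d}$ |

**Remark 1 (On fixed depth).** For bounded $L$ and $d=\infty$, Borel–Cantelli gives $\mathcal E_L=O(\eta)$ almost surely. This is the conclusion of [1, Theorem 1] with a rate, for the concentrated data conjectured there. The rate cannot be improved in general. Indeed, the diagonal entries of $K_1-\tilde K_1$ are $(\rho-b_1^2)(\|x_i\|^2-1)+O(\eta^2)$, and for Gaussian data $\max_i|\|x_i\|^2-1|$ has order $\eta$ by (12).

The next result identifies where the equivalence ends.

**Theorem 2 (Sharp depth and width thresholds).** *Let Assumptions 1 and 2 hold, with Gaussian $z_i$ and $\liminf n_a/n>0$ for each class. Let all layers have the same width $d\le\infty$ and the same activation $\sigma$, which does not depend on $p$. Say that the equivalence holds if $\mathcal E_L\to0$ in probability.*

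*(i) If $|\rho|<1$, the equivalence holds if and only if $(n+\log L)/d\to0$.*

*(ii) Suppose $\rho=1$ and $b_2\omega\ne0$. Put $T_*=\max_aT_{aa}$ and*
$$L_*=\frac1{2|\omega|}\sqrt{\frac{p}{T_*\log p}}.$$
*The equivalence holds if $nL/d\to0$ and $\limsup L/L_*<1$. It holds only if $nL/d\to0$ and $\limsup L/L_*\le1$.*

*(iii) Suppose $|\rho|>1$, $b_2\neq0$, and*
$$\gamma:=\frac{\omega}{\rho(\rho-1)}+\frac{b_4}{4b_2}+\frac{b_1b_3}{2(\rho^2-b_1^2)}\ne0.$$
*The equivalence holds if and only if $\rho^{6L}/p\to0$ and $n\rho^{4L}/d\to0$.*

**Remark 2 (On the causes of failure).** The depth limit has a different cause in each case. In (i), some layer eventually has a large deviation. In (ii), the norm of the most extreme sample escapes. In (iii), all norms are still $1+o(1)$ at the threshold, but the vector in the rank-one term has moved away from $\phi$.

For $d=\infty$, the NTK matrices are $\Theta_0=G$ and $\Theta_{\ell+1}=K_{\ell+1}+\Theta_\ell\circ\dot K_{\ell+1}$, where $\dot K_{\ell+1}$ is $\Psi_{\ell+1}(K_\ell)$ with $\sigma'_{\ell+1}$ in place of $\sigma_{\ell+1}$. The equivalent derived in [1, Appendix A.2] is
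$$\tilde\Theta_\ell=\beta_{\ell,1}G+\beta_{\ell,2}\phi\phi^\top+\beta_{\ell,3}JTJ^\top/p+(\kappa_\ell^2-\beta_{\ell,1})I,$$
with $\beta_{0,k}=\alpha_{0,k}$, $\kappa_0=1$, and
$$\beta_{\ell+1,k}=\alpha_{\ell+1,k}+b_1^2\beta_{\ell,k}+1_{k=3}\,b_2^2\alpha_{\ell,1}\beta_{\ell,1},\qquad\kappa_{\ell+1}^2=1+\kappa_\ell^2\,\mathbb E[\sigma_{\ell+1}'(\xi)^2].$$

**Theorem 3 (NTK equivalent at growing depth).** *In the setting of Theorem 1 with $d=\infty$, let each $\sigma_\ell$ be locally absolutely continuous, with $\mathbb E[\sigma_\ell'(\sqrt2\xi)^2]\le B$. On $\Omega$, for all $\ell\le L$,*
$$\|\operatorname{od}(\Theta_\ell-\tilde\Theta_\ell)\|\le C\Delta_L,\qquad\max_i|[\Theta_\ell-\tilde\Theta_\ell]_{ii}|\le C\kappa_\ell^2\,\eta S_L.$$
*In particular, $\|\Theta_\ell-\tilde\Theta_\ell\|=o(\|\tilde\Theta_\ell\|)$ uniformly in $\ell\le L$.*

Past the depth thresholds, an equivalent still exists if its coefficients may depend on the input norms. Let $d=\infty$, let $\Xi_{ij}=x_i^\top x_j/(\|x_i\|\|x_j\|)$, and let $D_\ell$ be the diagonal part of $K_\ell$. The entry $[K_\ell]_{ij}$ is a function of $\|x_i\|$, $\|x_j\|$ and $\Xi_{ij}$. Denote by $[\Lambda_{\ell,k}]_{ij}$ its $k$th Taylor coefficient in $\Xi_{ij}$ at zero.

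**Theorem 4 (A CK equivalent at every depth).** *Let Assumption 1 hold and $d=\infty$. Let the $\sigma_\ell$ be any measurable, polynomially bounded functions, none of them zero almost everywhere. Put*
$$K_\ell^\star=D_\ell+\operatorname{od}\big(\Lambda_{\ell,0}+\Lambda_{\ell,1}\circ\Xi+\Lambda_{\ell,2}\circ JTJ^\top/p\big).$$
*On $\Omega$,*
$$\sup_{\ell\ge0}\|D_\ell^{-1/2}(K_\ell-K_\ell^\star)D_\ell^{-1/2}\|\le C\eta,$$
*where $C$ depends only on the constants in Assumption 1.*

We end with the consequence for replacing one activation by another, for instance a quantized one.

**Corollary 1 (Matching activations).** *Let two networks of depth $L$ act on the same data, with the same $(b_1^2,b_2^2,\rho^2)$ at each layer.*

*(a) If both satisfy the hypotheses of Theorem 1, their CK matrices differ by $o_{\mathbb P}(1)$ in spectral norm, uniformly over the layers, even if their weights are independent.*

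*(b) If both fall under Theorem 2(ii) with different values of $|\omega|$, this conclusion fails when $L$ is the rounded midpoint of their two critical depths, even for $d=\infty$.*

*Proof.* By (2), the two networks have the same $\tilde K_\ell$. In (a), both are equivalent to it. In (b), exactly one is. ∎

## 4 Examples

All activations below are centered and normalized as in Assumption 2.

**Sign and tanh.** For the sign function, $\rho=0$. For tanh, $\rho=\mathbb E[\xi\sigma(\xi)\sigma'(\xi)]\in(0,1)$ by strict concavity on $(0,\infty)$. The equivalence holds exactly when $d\gg n$ and $L=e^{o(d)}$.

**ReLU.** The variance map is $(\pi q-2\sqrt q+1)/(\pi-1)$. Hence $\rho=1$ and $\omega=1/(4(\pi-1))$, while $b_2^2=1/(\pi-1)$. Theorem 2(ii) applies, with
$$L_*=2(\pi-1)\sqrt{p/(T_*\log p)}.$$

**Binary activations.** Consider $1_{|t|>s}$, a member of the quantized family of [1], and put $q=\mathbb P(|\xi|>s)$. Then
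$$\rho=\frac{1-2q}{q(1-q)}\cdot\frac{se^{-s^2/2}}{\sqrt{2\pi}},\qquad b_1=0,\qquad\frac{b_4}{b_2}=s^2-3,\qquad\omega=\frac{(s^2-3)\rho}4.$$
For $s=1$ we get $\rho\approx0.41$, so exponential depth is admissible. For $s=2$ we get $\rho\approx2.26$ and $\gamma>0$, so the equivalence is lost at depth about $0.20\log p$, even at infinite width.

## 5 Conclusion and perspectives

We have located the depths and widths at which the equivalent of [1] describes a random network. Three questions remain. First, for $\rho=-1$ and the degenerate cases excluded from Theorem 2, we do not determine the thresholds. Second, Theorems 3 and 4 concern infinite width only. Third, our finite networks have Gaussian weights. The statement in [1] allows other weight distributions, although its proof starts from the Gaussian recursion, and we make no claim about finite networks with such weights.

## A Proofs of theorems and auxiliary results

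### A.1 Setup and auxiliary results

Put $\chi_i=\|x_i\|^2-1$. For a symmetric matrix $M$, let $r(M)\le\|M\|$ be its largest Euclidean row norm. We use $\|\operatorname{od}M\|\le2\|M\|$ and, for symmetric $M,M'$,
$$|Z_{ij}|\le|M_{ij}M'_{ij}|\ \Rightarrow\ \|Z\|\le r(M)r(M'),\qquad |Z_{ij}|\le|w_iM_{ij}|\ \Rightarrow\ \|Z\|\le\|w\|\,r(M).\tag{3}$$
The first implication follows by bounding absolute row and column sums with Cauchy–Schwarz. The second follows from the Frobenius norm.

Besides textbook results, we need the following two inequalities.

- **Gaussian Hölder inequality** [12, Theorem 1(i)]. If $u\sim\mathcal N(0,K)$ and $K\preceq\varkappa\operatorname{diag}(K_{11},\dots,K_{nn})$, then $\mathbb E\prod_if_i(u_i)\le\prod_i(\mathbb Ef_i(u_i)^\varkappa)^{1/\varkappa}$ for all measurable $f_i\ge0$.
- **Matrix Freedman inequality** [19]. If symmetric $n\times n$ martingale differences satisfy $\|Z_j\|\le R$ and $\|\sum_j\mathbb E_{j-1}Z_j^2\|\le s^2$, then $\mathbb P(\lambda_{\max}(\sum_jZ_j)\ge t)\le n\exp(-t^2/(2s^2+2Rt/3))$.

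**Lemma 1 (Data estimates).** *Under Assumption 1, there is an event $\Omega$ of probability at least $1-Cp^{-2}$ on which:*

*(a) $\|G\|\le C$ and $\max_{i\ne j}|G_{ij}|+\|\chi\|_\infty\le C\eta$;*

*(b) $\|\chi\|\le C$ and $\|\chi^{\circ2}\|+\|\chi-\phi\|\le C/\sqrt p$;*

*(c) $\|\operatorname{od}(G^{\circ2})-JTJ^\top/p\|\le C\eta$.*

*Proof.* Assumption 1(ii) with $M$ of rank one shows that the $z_i$ are uniformly sub-Gaussian vectors. A net argument then gives $\|G\|\le C$. Taking $M=I$ gives $\|\chi\|_\infty\le C\eta$, and conditioning on $x_j$ bounds $G_{ij}$. The same tail bounds show that $\sqrt p\chi_i$ and $p(\chi_i-\phi_i)$ have bounded moments of every order.

By Rosenthal's and Markov's inequalities, independent variables $U_i$ with bounded moments of every order satisfy
$$\textstyle\sum_{i\le n}U_i^2\le Cn\quad\text{with probability }1-O(p^{-4}).\tag{4}$$
This proves (b).

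For (c), put $M_i=p\,\mathbb Ex_ix_i^\top$ and $Y_i=p\,x_ix_i^\top-M_i$. By Assumption 1, every moment of $\langle Y_i,M\rangle/\|M\|_F$ is bounded uniformly over symmetric $M\neq0$. We have
$$p^2G_{ij}^2=\langle M_i,M_j\rangle+\langle Y_i,M_j\rangle+\langle M_i,Y_j\rangle+H_{ij},\qquad H_{ij}=\langle Y_i,Y_j\rangle.$$
The first term is $p[JTJ^\top]_{ij}+O(1)$. The $M_j$ take finitely many values, each of Frobenius norm $O(\sqrt p)$. By (4), the next two terms therefore form matrices of Frobenius norm $O(p^{3/2})$.

It remains to bound $\operatorname{od}H$. Let $h_j=(H_{ij}1_{i<j})_{i\le n}$. By (a), and by (4) conditionally on $Y_j$, with probability $1-O(p^{-2})$ we have $\|Y_j\|_F\le Cp$ and $\|h_j\|^2\le Cp^3$ for all $j$. On this event,
$$\|H\|\le\max_iH_{ii}+\|\operatorname{od}H\|_F\le Cp^2.$$
Let $\bar h_j=h_j$ if $\|h_j\|^2\le Cp^3$ and the leading block of $H$ of size $j-1$ has norm at most $Cp^2$. Let $\bar h_j=0$ otherwise. Since
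$$\mathbb E_{j-1}(\theta^\top h_j)^2\le C\Big\|\sum_{i<j}\theta_iY_i\Big\|_F^2,$$
we get $\mathbb E_{j-1}\bar h_j\bar h_j^\top\preceq Cp^2I$ and $\mathbb E_{j-1}(\bar h_j\bar h_j^\top)^2\preceq Cp^5I$. Apply Freedman's inequality to the conditionally centered matrices $\bar h_j\bar h_j^\top$, with $R=Cp^3$ and $s^2=Cp^6$. With probability $1-O(p^{-2})$,
$$\|\operatorname{od}H\|^2\le4\Big\|\sum_jh_jh_j^\top\Big\|\le Cp^3\log p.$$
Dividing the decomposition by $p^2$ proves (c). ∎

For $|s|,|t|,|u|\le1/4$, let $F(s,t,u)=\mathbb E\sigma(U)\sigma(V)$, where $(U,V)$ is centered Gaussian with variances $1+s,1+t$ and covariance $u$. Put
$$m(s)=\mathbb E\sigma(U),\qquad g(s)=\mathbb E[U\sigma(U)]/(1+s),\qquad v(s)=\mathbb E\sigma^2(U)-1.$$

**Lemma 2 (One-layer expansion).** *Under Assumption 2,*
$$F(s,t,u)=m(s)m(t)+g(s)g(t)u+u^2h(s,t,u),\qquad h(0,0,0)=b_2^2/2.$$
*The functions $m,g,v,h$ are smooth, with derivatives of each order bounded in terms of $B$, and*
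$$m(s)=\tfrac{b_2}2s+\tfrac{b_4}8s^2+O(|s|^3),\quad g(s)=b_1+\tfrac{b_3}2s+O(s^2),\quad v(s)=\rho s+\omega s^2+O(|s|^3).$$

*Proof.* The covariance of $(U,V)$ has eigenvalues in $[1/2,3/2]$. Each derivative of its density $f(y_1,y_2)$ in $(s,t,u)$ is thus bounded by a constant times $e^{-\|y\|^2/4}$, and likewise for the density of $U$. By Assumption 2 we may differentiate the densities under the integrals. The claims follow from Taylor's formula and the identities $\partial_uf=\partial_{y_1}\partial_{y_2}f$ and $\partial_sf=\frac12\partial_{y_1}^2f$. ∎

**Lemma 3 (Concentration of one neuron).** *Let $u\sim\mathcal N(0,K)$ with $|K_{ii}-1|\le1/4$, and let $|\sigma(t)|\le B(1+|t|)$. For all $\theta\in\mathbb R^n$,*
$$\mathbb E\exp\big(\theta^\top(\sigma(u)-\mathbb E\sigma(u))\big)\le\exp(C\|K\|\|\theta\|^2).$$
*The same holds with $\sigma^2$ in place of $\sigma$ when $\|\theta\|_\infty\le c/\|K\|$.*

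*Proof.* Each $\sigma(u_i)$ is uniformly sub-Gaussian, and its square is uniformly sub-exponential. Apply the Gaussian Hölder inequality with $\varkappa=2\|K\|$. The $i$th factor on the right is at most $\exp(C\varkappa\theta_i^2)$. ∎

### A.2 Proof of Theorem 1

We condition on data in $\Omega$. All estimates are uniform over such data. We drop the subscript $L$ from $A,S,Q,\Delta,\nu$, and note that $A\le S$, $A^2\le Q$ and $A^2\eta\to0$. In a step from $\ell$ to $\ell+1$, the symbols $m,g,v,h,b_k,\Psi$ refer to $\sigma_{\ell+1}$.

**Step 1: the norms at infinite width.** Let $\delta_0=\chi$ and $\delta_{\ell+1}=v(\delta_\ell)$. Since $|v(s)|\le\bar\rho|s|(1+C|s|)$ and $\eta S\to0$, induction gives
$$|\delta_{\ell,i}|\le C\bar\rho^\ell|\chi_i|\quad(\ell\le L),\qquad\eta S\le C.\tag{5}$$
The rest of the proof uses only (5) and $\Delta+\nu\to0$. Summing the quadratic remainders of $v$ yields
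$$|\delta_{\ell,i}-\alpha_{\ell,4}\chi_i|\le C\sum_{j<\ell}\bar\rho^{\ell-1-j}\bar\rho^{2j}\chi_i^2\le C\bar\rho^\ell S\chi_i^2.\tag{6}$$

**Step 2: an approximate solution of the recursion.** Define
$$O_\ell=\operatorname{od}(\alpha_{\ell,1}G+\alpha_{\ell,2}\chi\chi^\top+\alpha_{\ell,3}G^{\circ2}),\qquad\bar K_\ell=I+\operatorname{diag}(\delta_\ell)+O_\ell.$$
By (2), $\alpha_{\ell,1}+\alpha_{\ell,3}\le C\lambda^\ell$ and $\alpha_{\ell,2}\le CA^2$. Lemma 1 therefore gives
$$\max_{i,j}|[O_\ell]_{ij}|\le C\eta,\quad r(O_\ell)\le C(\lambda^\ell+A^2\eta),\quad\|\bar K_\ell\|\le CA^2,\quad\|\bar K_\ell-\tilde K_\ell\|\le CA^2\eta.\tag{7}$$
Let $R_\ell=\operatorname{od}\Psi(\bar K_\ell)-O_{\ell+1}$, with $\Psi$ evaluated entrywise through $F$, and let $\Gamma=\operatorname{diag}g(\delta_\ell)$. By Lemma 2 and (2), $R_\ell=R^{(0)}+R^{(1)}+R^{(2)}$, where
$$\begin{aligned}R^{(0)}&=\operatorname{od}\big(m(\delta_\ell)m(\delta_\ell)^\top-\tfrac14b_2^2\alpha_{\ell,4}^2\chi\chi^\top\big),\qquad R^{(1)}=\Gamma O_\ell\Gamma-b_1^2O_\ell,\\ R^{(2)}_{ij}&=1_{i\ne j}\big([O_\ell]_{ij}^2\,h(\delta_{\ell,i},\delta_{\ell,j},[O_\ell]_{ij})-\tfrac12b_2^2\alpha_{\ell,1}^2G_{ij}^2\big).\end{aligned}$$

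By (5), (6) and Lemma 1(b), $\|m(\delta_\ell)\|\le CA$ and $\|m(\delta_\ell)-\frac12b_2\alpha_{\ell,4}\chi\|\le CAS/\sqrt p$. Hence $\|R^{(0)}\|\le CA^2S/\sqrt p$.

Next, $|\Gamma_{ii}-b_1|\le CA|\chi_i|$. The terms of $O_\ell$ in $G$ and $G^{\circ2}$ thus contribute at most $CA\eta$ to $\|R^{(1)}\|$. The term in $\chi\chi^\top$ contributes at most $CA^3\|\chi^{\circ2}\|\|\chi\|\le CA^3/\sqrt p$.

Finally, for $i\neq j$,
$$|R^{(2)}_{ij}|\le CA\eta[O_\ell]_{ij}^2+C\eta(A^2|\chi_i\chi_j|+G_{ij}^2),$$
so $\|R^{(2)}\|\le CA^2\eta$ by (3). Altogether, $\|R_\ell\|\le C\Delta$.

**Step 3: the error recursion.** Write $K_\ell-\bar K_\ell=\operatorname{diag}(w_\ell)+E_\ell$, where $E_\ell$ has zero diagonal. Put $e_\ell=\|w_\ell\|+\|E_\ell\|$, so that $e_0=0$. Let $N_{\ell+1}=K_{\ell+1}-\Psi(K_\ell)$, and let $\zeta_{\ell+1}$ be its vector of diagonal entries.

Fix a small constant $c_*\le1/8$. Let $\tau$ be the first $\ell\le L$ at which either $e_\ell>c_*$, or $\bar\rho\ge1$ and $\|w_\ell\|_\infty>\bar\rho^\ell\eta$. Put $\tau=\infty$ if there is no such $\ell$. For $\ell<\tau\wedge L$, Lemma 2 applies to $K_\ell$ and gives
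$$\begin{aligned}w_{\ell+1}&=v(\delta_\ell+w_\ell)-v(\delta_\ell)+\zeta_{\ell+1},\\E_{\ell+1}&=b_1^2E_\ell+P_\ell+R_\ell+\operatorname{od}N_{\ell+1}+Z_\ell,\end{aligned}\tag{8}$$
where
$$P_\ell=\operatorname{od}\big(m(\delta_\ell+w_\ell)m(\delta_\ell+w_\ell)^\top-m(\delta_\ell)m(\delta_\ell)^\top\big).$$
With $\Gamma'=\operatorname{diag}g(\delta_\ell+w_\ell)$, the remainder $Z_\ell$ is the sum of
$$(\Gamma'E_\ell\Gamma'-b_1^2E_\ell)+(\Gamma'-\Gamma)O_\ell\Gamma'+\Gamma O_\ell(\Gamma'-\Gamma)$$
and the increment of the term $u^2h$. The entries of that increment are bounded in absolute value by
$$C\big(|[O_\ell]_{ij}|+|[E_\ell]_{ij}|\big)|[E_\ell]_{ij}|+C|[O_\ell]_{ij}|\big(|w_{\ell,i}|+|w_{\ell,j}|\big).$$
So (3) and (7) give, with constants independent of $c_*$,
$$\|P_\ell\|\le CA\|w_\ell\|,\qquad\|Z_\ell\|\le C(\lambda^\ell+A^2\eta+e_\ell)e_\ell.\tag{9}$$
If $d=\infty$, then $N_\ell=0$ and $w_\ell=0$, and we go directly to Step 6.

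**Step 4: the noise of one layer.** Condition on the first $\ell<\tau\wedge L$ layers, and let $u\sim\mathcal N(0,K_\ell)$. Then $\|K_\ell\|\le CA^2$ and $\|\mathbb E\sigma(u)\|\le CA$. By Lemma 3, $\sigma(u)$ is a sub-Gaussian vector of sub-Gaussian norm at most $CA$.

Apply Bernstein's inequality to $\theta^\top N_{\ell+1}\theta$, for $\theta$ in a $1/4$-net of the unit sphere of size at most $9^n$. Outside conditional probability $Ce^{-n}/L$,
$$\|N_{\ell+1}\|\le CA^2\sqrt{(n+\log L)/d}\le C\nu.\tag{10}$$
If $\bar\rho<1$, then $A=1$. In that case the same argument for $\theta^\top\zeta_{\ell+1}$, using Lemma 3 for $\sigma^2$, also gives $\|\zeta_{\ell+1}\|\le C\nu$. These bounds hold for all $\ell<\tau\wedge L$ outside probability $Ce^{-n}$.

Each $\zeta_{\ell+1,i}$ is an average of at least $d$ conditionally independent, centered, sub-exponential variables. Hence
$$\mathbb E_\ell\zeta_{\ell+1,i}^2\le C/d,\qquad\mathbb E_\ell e^{t\zeta_{\ell+1,i}}\le e^{Ct^2/d}\quad(|t|\le cd).$$

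**Step 5: the accumulated noise on the diagonal.** If $\bar\rho<1$ and $c_*$ is small, (8) gives $\|w_{\ell+1}\|\le\frac{1+\bar\rho}2\|w_\ell\|+C\nu$. Thus $\|w_\ell\|\le C\nu$ for $\ell\le\tau\wedge L$.

Now let $\bar\rho\ge1$. Before time $\tau$,
$$|v(\delta_{\ell,i}+w_{\ell,i})-v(\delta_{\ell,i})|\le(\bar\rho+C\bar\rho^\ell\eta)|w_{\ell,i}|.$$
Put $\Pi_\ell=\prod_{j<\ell}(\bar\rho+C\bar\rho^j\eta)$ and $q_\ell=d^{-1}\sum_{j=1}^\ell\bar\rho^{-2j}$. By (5), $\bar\rho^\ell\le\Pi_\ell\le C'\bar\rho^\ell$. Also $nq_L\le\nu^2/A^4$. By Step 4, for $|t|\le cd$ the processes
$$\|w_\ell\|^2/\Pi_\ell^2+Cn(q_L-q_\ell)\qquad\text{and}\qquad\cosh(tw_{\ell,i}/\Pi_\ell)\,e^{-Ct^2q_\ell},$$
stopped at $\tau$, are nonnegative supermartingales. The maximal inequality for the first gives
$$\max_{\ell\le\tau\wedge L}\bar\rho^{-\ell}\|w_\ell\|=O_{\mathbb P}(\nu/A^2).\tag{11}$$
In the second, take $t=3C'p\eta$. Then $t=o(d)$ and $t^2q_L=o(\log p)$. By the maximal inequality and a union bound over $i$, the probability that $\|w_\ell\|_\infty>\bar\rho^\ell\eta$ for some $\ell\le\tau\wedge L$ is at most $2np^{-3+o(1)}$.

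In both cases, $A\max_{\ell\le\tau\wedge L}\|w_\ell\|=O_{\mathbb P}(\nu)$.

**Step 6: conclusion.** For small $c_*$, (8)–(10) give, for $\ell<\tau\wedge L$,
$$\|E_{\ell+1}\|\le\big(\tfrac{1+\lambda}2+C\lambda^\ell\big)\|E_\ell\|+CA\|w_\ell\|+C(\Delta+\nu).$$
Since $\sum_\ell\lambda^\ell<\infty$, a product of $k$ consecutive prefactors is at most $C(\frac{1+\lambda}2)^k$. Therefore
$$\max_{\ell\le\tau\wedge L}e_\ell=O_{\mathbb P}(\Delta+\nu)=o_{\mathbb P}(1).$$
Together with Step 5, this shows that $\mathbb P(\tau\le L)\to0$. The theorem now follows from (7). For $d=\infty$, every estimate is deterministic on $\Omega$. ∎

### A.3 Proof of Theorem 2

Take $\bar\rho=\max(|\rho|,1/2)$. We first record two facts about Gaussian data: for each choice of sign,
$$\max_i(\pm\chi_i)=(2\sqrt{T_*}+o_{\mathbb P}(1))\eta,\qquad\text{and}\qquad\mathbb P(\|\chi\|\ge c)\to1.\tag{12}$$
To prove them, pass to a subsequence along which each $T_{aa}$ converges. The limits are at least one. For $i$ in class $a$, put $\psi_i=(\|z_i\|^2-\operatorname{tr}C_a)/p$. Diagonalizing $C_a$ gives, for fixed $s$,
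$$\log\mathbb Ee^{sp\eta\psi_i}=(T_{aa}s^2+o(1))\log p.$$
By the Gärtner–Ellis theorem, $\mathbb P(\pm\psi_i>x\eta)=p^{-x^2/(4T_{aa})+o(1)}$ for $x>0$. The first fact follows from independence, $n_a\asymp p$, and $\|\chi-\psi\|_\infty=O(p^{-1/2})$ on $\Omega$. The second follows from Chebyshev's inequality, since $\mathbb E\chi_i^2\ge c/p$ and $\mathbb E\chi_i^4\le C/p^2$.

#### A.3.1 Sufficiency

Cases (i) and (iii) follow from Theorem 1.

In case (ii), let $L\le(1-2\epsilon_0)L_*$ for a fixed $\epsilon_0>0$. Then $\Delta_L+\nu_L\to0$ and $\eta S_L\le C$, so it suffices to check the first bound in (5). As long as $0<|\delta_{j,i}|\le|\chi_i|/\epsilon_0$, Lemma 2 gives
$$|\delta_{j+1,i}|^{-1}\ge|\delta_{j,i}|^{-1}-|\omega|-O(\eta).$$
A trajectory that reaches zero stays there. By (12), $L\|\chi\|_\infty(|\omega|+O(\eta))\le1-\epsilon_0$ with probability tending to one. On that event, summation and induction give $|\delta_{\ell,i}|\le|\chi_i|/\epsilon_0$ for all $i$ and all $\ell\le L$.

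#### A.3.2 A lower bound

Set $\gamma=0$ in case (ii). In cases (ii) and (iii), define
$$\varepsilon_L=|\gamma|A_L^3/\sqrt p+\nu_L.$$

**Lemma 4.** *In case (ii) or (iii), suppose that $L\to\infty$, $\eta S_L+\Delta_L+\nu_L\to0$, and $\varepsilon_L\ge(\log p)^{-1/4}$. Then $\liminf\mathbb P(\mathcal E_L\ge c\varepsilon_L)>0$ for some $c>0$.*

*Proof.* We use the notation of A.2, with $\ell=L-1$ and $\varepsilon=\varepsilon_L$, and condition on data in $\Omega$ with $\|\chi\|\ge c$. Recall that $\tau>L$ with probability tending to one.

Since $A^3\le\sqrt p$, we have $A^2\eta=o(\varepsilon)$. Moreover $\Delta=O(\varepsilon)$, and in case (ii) $\Delta=o(\varepsilon)$. Thus $e_\ell=O_{\mathbb P}(\varepsilon)$, and (9) gives $\|Z_\ell\|=o_{\mathbb P}(\varepsilon)$.

*The term $P_\ell$.* Let $\bar w=\sum_{j=1}^\ell\rho^{\ell-j}\zeta_j1_{j\le\tau}$. On $\{\tau>L\}$, (8) and (11) give
$$\|w_\ell-\bar w\|\le C\eta A\sum_{j<\ell}\|w_j\|=O_{\mathbb P}(\eta S\nu/A)=o_{\mathbb P}(\varepsilon/A).$$
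By (6), $\delta_{j,i}=\rho^j\chi_i(1+o(1))$ uniformly in $i$ and $j\le L$. Expanding $m$, we obtain, in spectral norm,
$$P_\ell=\tfrac14b_2^2\rho^\ell\operatorname{od}(\chi\bar w^\top+\bar w\chi^\top)+o_{\mathbb P}(\varepsilon).$$

*The term $R_\ell$.* In case (ii), $\|R_\ell\|\le C\Delta=o(\varepsilon)$. In case (iii), summing geometric series gives
$$\delta_{\ell,i}=\rho^\ell\chi_i+\Big(\frac{\omega}{\rho(\rho-1)}+o(1)\Big)\rho^{2\ell}\chi_i^2,\qquad\alpha_{\ell,2}=\Big(\frac{b_2^2}{4(\rho^2-b_1^2)}+o(1)\Big)\rho^{2\ell}.$$
Put $Y=\frac14b_2^2\rho^{3\ell}\operatorname{od}(\chi(\chi^{\circ2})^\top+\chi^{\circ2}\chi^\top)$. The expansions of $m$ and $g$ in Lemma 2 yield
$$R^{(0)}=\Big(\frac\omega{\rho(\rho-1)}+\frac{b_4}{4b_2}\Big)Y+o(\varepsilon),\qquad R^{(1)}=\frac{b_1b_3}{2(\rho^2-b_1^2)}Y+o(\varepsilon),$$
while $R^{(2)}=o(\varepsilon)$. So $R_\ell=\gamma Y+o(\varepsilon)$.

*Combining the terms.* In both cases, with $y=\bar w+\gamma\rho^{2\ell}\chi^{\circ2}$,
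$$P_\ell+R_\ell=\tfrac14b_2^2\rho^\ell\operatorname{od}(\chi y^\top+y\chi^\top)+o_{\mathbb P}(\varepsilon).$$
The matrix $\chi y^\top+y\chi^\top$ has norm at least $\|\chi\|\|y\|$, and its diagonal has norm at most $C\eta\|y\|$. Therefore $\|P_\ell+R_\ell\|\ge cA\|y\|-o_{\mathbb P}(\varepsilon)$.

Let $\theta$ be a unit eigenvector attaining this norm. It depends only on the first $\ell$ layers. By Step 4, on $\{\ell<\tau\}$ the variable $\theta^\top(\operatorname{od}N_L)\theta$ has conditional second moment at most $CA^4/d\le C\nu^2/n$. Testing (8) against $\theta$ and using (7) gives
$$4\mathcal E_L+o(\varepsilon)\ge\|E_L\|+\|E_\ell\|\ge cA\|y\|-o_{\mathbb P}(\varepsilon).\tag{13}$$

*The size of $y$.* Since $\rho\ne0$, the function $\sigma^2$ is not almost everywhere constant. On $\{j\le\tau\}$, each $\zeta_{j,i}$ therefore has conditional variance at least $c/d$. Orthogonality of martingale differences and $\|\chi^{\circ2}\|^2\ge\|\chi\|^4/n$ give
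$$\mathbb E\|y\|^2\ge c(nQ/d+\gamma^2A^4/p)\ge c\varepsilon^2/A^2.$$
Burkholder's inequality gives $\mathbb E\bar w_i^4\le C(Q/d)^2$, so $\mathbb E\|y\|^4\le C\varepsilon^4/A^4$. By the Paley–Zygmund inequality, $A\|y\|\ge c\varepsilon$ with probability bounded below. Now use (13). ∎

#### A.3.3 Necessity

Assume that $\mathcal E_L\to0$ in probability. We pass to subsequences when arguing by contradiction.

**The condition $n/d\to0$, in all cases.** Theorem 1 for one infinitely wide layer gives $\|\Psi(G)-\tilde K_1\|\to0$. Hence $\|N_1\|\to0$ in probability.

Suppose that $d\le Cn$. Write $K_1=d^{-1}\sum_kf_kf_k^\top$, where the $f_k$ are independent given $X$. By Lemma 3, $\|f_1\|^2/n\to1$ in probability. The vector $\theta=f_1/\|f_1\|$ is conditionally independent of $f_2,\dots,f_d$. So Lemma 3 and Chebyshev's inequality give
$$\theta^\top N_1\theta=\|f_1\|^2/d+O_{\mathbb P}(d^{-1/2})=(1+o_{\mathbb P}(1))\,n/d,$$
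a contradiction.

**The condition $\log L=o(d)$, in case (i).** Suppose that $\log L\ge\epsilon_0d$. On $\Omega$, the leading $2\times2$ block of $\tilde K_\ell$ is $I_2+O(\eta)$, uniformly in $\ell$. Fix a small $u>0$, and let $V_u$ be the $2\times2$ correlation matrix with off-diagonal entry $u$. By Mehler's formula,
$$f:=F(0,0,u)=\sum_{k\ge1}b_k^2u^k/k!\in(0,u].$$

Suppose the leading block $V$ of $K_\ell$ satisfies $\|V-I_2\|\le f/2$. The relative entropy of $\mathcal N(0,V_u)^{\otimes d}$ with respect to $\mathcal N(0,V)^{\otimes d}$ is then at most $Cu^2d$. Under the first law for the preactivations, the event $[K_{\ell+1}]_{12}>f/2$ has probability at least $1/2$, since $d\to\infty$. By the data processing inequality, its probability under the second law is at least $\frac14e^{-2Cu^2d}$.

Choose $u$ so that $2Cu^2\le\epsilon_0/2$. The probability that all leading blocks stay within $f/2$ of $I_2$ is at most $(1-\frac14e^{-\epsilon_0d/2})^L\to0$. This contradiction proves (i).

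**Case (iii), and the width in case (ii).** Let $L_1=L$ in case (iii), and $L_1=\min(L,\lfloor L_*/2\rfloor)$ in case (ii). We claim that $\varepsilon_{L_1}\to0$. Suppose instead that $\varepsilon_{L_1}\ge c$.

We have $\varepsilon_1\to0$ because $n/d\to0$, and $\varepsilon_k\le\varepsilon_{k+1}\le C\varepsilon_k$. Choose $t_p\to0$ so slowly that
$$t_p\ge(\log p)^{-1/4},\qquad\varepsilon_1=o(t_p),\qquad\mathcal E_L=o_{\mathbb P}(t_p).$$
Let $L'\le L_1$ be the first index with $\varepsilon_{L'}\ge t_p$. Then $L'\to\infty$ and $\varepsilon_{L'}\le Ct_p$. In case (iii), this gives $A_{L'}^3=o(\sqrt p)$. In case (ii), $\varepsilon_k^2\asymp nk/d$ for $k\le L_1$, so $L'=o(L_1)$ and $\eta L'\to0$. In both cases Lemma 4 applies to $L'$. It contradicts $\mathcal E_{L'}\le\mathcal E_L=o_{\mathbb P}(t_p)$.

This proves (iii). In case (ii), it shows that $nL_1/d\to0$.

**The critical depth in case (ii).** Suppose that $L\ge(1+\epsilon_0)L_*$. We may reduce $L$ to $\lceil(1+\epsilon_0)L_*\rceil$, and then $nL/d\to0$. By (12), there is an index $i$, depending only on $X$, with $\omega\chi_i=(1+o_{\mathbb P}(1))/L_*$.

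Put $s_\ell=[K_\ell]_{ii}-1$. Since $[\tilde K_\ell]_{ii}=1+O(\eta)$ on $\Omega$, we have $\max_{\ell\le L}|s_\ell|=o_{\mathbb P}(1)$. Also
$$s_\ell=\chi_i+\sum_{j<\ell}\big(\omega s_j^2+O(|s_j|^3)\big)+\sum_{j=1}^\ell\zeta_{j,i}.$$
Stop the last sum when $|s_j|$ first exceeds $1/4$. By Doob's inequality, its largest absolute value is $O_{\mathbb P}(\sqrt{L/d})=o_{\mathbb P}(1/L_*)$. Thus, for each fixed $\vartheta\in(0,1)$, with probability tending to one,
$$\vartheta\ge\omega s_\ell\ge y_\ell:=(1-\vartheta)\Big(\frac1{L_*}+\sum_{j<\ell}(\omega s_j)^2\Big)\qquad(\ell\le L).$$
Then $y_{\ell+1}\ge y_\ell+(1-\vartheta)y_\ell^2$, so $1/y_\ell-1/y_{\ell+1}\ge(1-\vartheta)/(1+\vartheta)$. Summing over $\ell<L$ gives
$$L\le L_*(1+\vartheta)/(1-\vartheta)^2,$$
which is false for small $\vartheta$.

Hence $\limsup L/L_*\le1$. In particular $L=O(L_1)$, so $nL/d\to0$. ∎

### A.4 Proof of Theorem 3

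We keep the notation of A.2. Now $w_\ell=0$ and $\|E_\ell\|\le C\Delta$.

**Off the diagonal.** Let $U_\ell=\operatorname{od}(\beta_{\ell,1}G+\beta_{\ell,2}\chi\chi^\top+\beta_{\ell,3}G^{\circ2})$. The recursions give $\beta_{\ell,1}+\beta_{\ell,3}\le C$, $\beta_{\ell,2}\le CA^2$, and
$$U_{\ell+1}=O_{\ell+1}+b_1^2U_\ell+b_2^2\alpha_{\ell,1}\beta_{\ell,1}\operatorname{od}(G^{\circ2}).$$
By Lemma 1, both $\|U_\ell-\operatorname{od}\tilde\Theta_\ell\|$ and $r(U_\ell-\beta_{\ell,1}\operatorname{od}G)$ are at most $C\Delta$.

Integration by parts shows that the off-diagonal entries of $\dot K_{\ell+1}$ are the values of
$$\partial_uF=g(s)g(t)+b_2^2u+O\big(|u|(|s|+|t|+|u|)\big)$$
at $(\delta_{\ell,i},\delta_{\ell,j},[K_\ell]_{ij})$. Hence $H=\operatorname{od}(\dot K_{\ell+1}-g(\delta_\ell)g(\delta_\ell)^\top)$ satisfies $r(H-b_2^2\alpha_{\ell,1}\operatorname{od}G)\le C\Delta$. By (3) and the argument used for $R^{(1)}$,
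$$\|U_\ell\circ H-b_2^2\alpha_{\ell,1}\beta_{\ell,1}\operatorname{od}(G^{\circ2})\|+\|\Gamma U_\ell\Gamma-b_1^2U_\ell\|\le C\Delta.$$
Consequently $E'_\ell=\operatorname{od}\Theta_\ell-U_\ell$ satisfies $E'_0=0$ and
$$\|E'_{\ell+1}\|\le(\|\Gamma\|^2+r(H))\|E'_\ell\|+C\Delta\le(\lambda+C\lambda^\ell+C\Delta)\|E'_\ell\|+C\Delta.$$
As in Step 6, $\|E'_\ell\|\le C\Delta$.

**On the diagonal.** The Gaussian Poincaré inequality gives $\mathbb E[\sigma'(\xi)^2]\ge1$. Differentiating the density as in Lemma 2 therefore gives
$$[\dot K_{\ell+1}]_{ii}=\mathbb E[\sigma'(\xi)^2]\,(1+O(|\delta_{\ell,i}|)).$$
Put $y_\ell=[\Theta_\ell]_{ii}/\kappa_\ell^2$. Then $y_{\ell+1}$ is a convex combination of $1+\delta_{\ell+1,i}$ and $y_\ell(1+O(|\delta_{\ell,i}|))$. It follows that
$$|\log y_\ell|\le C\sum_{j\le\ell}|\delta_{j,i}|\le C\eta S.$$
Since $[\tilde\Theta_\ell]_{ii}=\kappa_\ell^2+O(\eta)$ and $\kappa_\ell\ge1$, the remaining claims follow. ∎

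### A.5 Proof of Theorem 4

We use the dual activation expansion of [14]. We claim that
$$K_\ell=\sum_{k\ge0}\Lambda_{\ell,k}\circ\Xi^{\circ k},$$
with positive semidefinite matrices $\Lambda_{\ell,k}$ that depend only on the input norms. For $\ell=0$, the only nonzero coefficient is $[\Lambda_{0,1}]_{ij}=\|x_i\|\|x_j\|$.

For the induction step, the hypotheses ensure that $D_\ell$ is finite and invertible. Mehler's formula reads
$$K_{\ell+1}=\sum_{j\ge0}(f_jf_j^\top)\circ\big(D_\ell^{-1/2}K_\ell D_\ell^{-1/2}\big)^{\circ j},\qquad[f_j]_i=\frac{\mathbb E[\sigma_{\ell+1}([D_\ell]_{ii}^{1/2}\xi)\,\mathrm{He}_j(\xi)]}{\sqrt{j!}}.$$
Insert the series for $K_\ell$ and collect powers of $\Xi$. Every coefficient is positive semidefinite by the Schur product theorem. The series converges absolutely on the diagonal, where its terms are nonnegative, and hence off the diagonal by Cauchy–Schwarz. This proves the claim.

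Put $\Lambda'_k=D_\ell^{-1/2}\Lambda_{\ell,k}D_\ell^{-1/2}$. Then $\sum_k[\Lambda'_k]_{ii}=1$, and so $\sum_k|[\Lambda'_k]_{ij}|\le1$. The matrix to be bounded is
$$\Lambda'_2\circ\operatorname{od}(\Xi^{\circ2}-JTJ^\top/p)+\sum_{k\ge3}\Lambda'_k\circ\operatorname{od}(\Xi^{\circ k}).$$
For positive semidefinite $\Lambda$, Schur's inequality gives $\|\Lambda\circ M\|\le\|M\|\max_i\Lambda_{ii}$. Since $\Xi^{\circ2}=D_0^{-1}G^{\circ2}D_0^{-1}$ and $\|D_0-I\|\le C\eta$, Lemma 1(c) bounds the first term by $C\eta$.

The off-diagonal entries of the second term are at most $|\Xi_{ij}|^3\le C\eta G_{ij}^2$ in absolute value. By (3), its norm is at most $C\eta$. Neither bound involves $\ell$ or the activations. ∎
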